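\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\kl}{\mathrm{KL}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fh}{\hat F_{sw}}

\title{Reverse KL in Weak-to-Strong Generalization:\\ A Short Proof by Projecting on the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong model trained on the predictions of a weak one can end up better than its teacher. \citet{yao} quantify this for the reverse KL loss. Over a convex class, the student gains at least its disagreement with the teacher, up to an error of order $\sqrt\eps+n^{-1/2}$, where $\eps$ is the approximation error and $n$ is the sample size. Existing arguments for such bounds compare the trained student with the population minimizer. We give a simpler proof that omits this comparison. The amount by which the guarantee can fail is a single inner product. We replace the ground truth in it by the best model in the class, and the expectation by a sample average. What remains is nonpositive because the student minimizes the training loss. The proof gives explicit constants and avoids an unjustified step in the original argument. For the squared loss, it improves the rate of \citet{charikar} from $n^{-1/4}$ to $n^{-1/2}$.
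\end{abstract}

\section{Introduction}

Language models may come to be trained by supervisors less capable than themselves. Weak-to-Strong Generalization (W2SG) \citep{burns} studies this situation by fine-tuning a strong pre-trained model on the labels of a weak one. In experiments the student often surpasses the teacher.

The main theorem of \citet{yao} explains this effect for students that minimize reverse KL divergence over a convex class. It has two forms. In the ideal form (their Theorem~2), the class contains the ground truth and training uses the whole population. The student's error is then at most the teacher's error minus their disagreement. The general form (their Theorem~3) drops both idealizations, at an additive cost of order $\sqrt\eps+n^{-1/2}$.

The ideal form is a classical projection inequality, so the difficulty lies in the general form. Its original proof starts from the population minimizer and transfers the guarantee to the trained student, through a system of relations among nine divergences. This leads us to ask: \emph{Can the guarantee be proved for the trained student directly?}

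It can. The trained student is an exact projection of the teacher with respect to the empirical distribution, so on the sample it satisfies the projection inequality with no error. One uniform deviation bound moves this inequality to the population, and Pinsker's inequality accounts for the approximation error. The original proof also uses both of these tools. We add no tool, and we remove the population minimizer together with every estimate that involves it. Both forms of the theorem are proved below in full.

\section{Related Work}

\paragraph{Weak-to-Strong Generalization.}
\citet{charikar} first bounded the gain by the disagreement, for the squared loss and with sampling error $n^{-1/4}$. \citet{yaocap} adapt their approach to a KL-type loss in regression, and \citet{yao} adapt it to classification. Independently, \citet{mulgund} derive the population inequality for Bregman divergences from the generalized Pythagorean inequality, and extend it to finite mixtures of classifiers. \citet{xu} dispense with convexity by averaging over teachers and students. Their remainder involves a posterior mean teacher and is not a sampling rate. Appendix~\ref{app:compare} compares our argument with the closest one, that of \citet{yao}.

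\paragraph{Information Projections.}
The Pythagorean inequality for KL projections onto convex sets is due to \citet[Theorem~2.2]{csiszar}, who differentiates along a segment. The derivative-free proof that we include is a compressed form of the mixture argument of \citet{topsoe}. We claim no novelty for that step.

\paragraph{Uniform Convergence.}
Our deviation lemma is the standard combination of bounded differences, symmetrization and contraction \citep{mcdiarmid,bartlett,shalev}. We apply it to a directional derivative of the loss. Transferring gradients, and not only losses, from sample to population is an established idea in learning theory \citep{foster,stankewitz}. Our contribution is to observe that the W2SG guarantee is itself a statement about such a derivative, so that this transfer proves it directly.

\section{Preliminaries}

\subsection{Classification}

A \emph{model} is a measurable map from the data domain $\cX$ to the probability vectors in $\mathbb R^k$ with positive entries. Logarithms are natural. Logarithms and quotients of vectors are taken entrywise.

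\begin{definition}[KL divergence loss]
For a distribution $\cQ$ on $\cX$, let $\langle f,g\rangle_\cQ=\bE_{x\sim\cQ}[f(x)^Tg(x)]$. For models $F$ and $G$, let
\[
\kl_\cQ(F,G)=\Big\langle F,\log\frac FG\Big\rangle_\cQ\in[0,\infty].
\]
We omit the subscript when $\cQ$ is the data distribution $\cP$.
\end{definition}

Pinsker's inequality states that $\|p-q\|_1^2\le 2\,p^T\log(p/q)$ for probability vectors $p,q$ \citep[Lemma~11.6.1]{cover}. Together with Jensen's inequality, it gives
\begin{equation}\label{eq:pinsker}
\bE_{x\sim\cP}\|F(x)-G(x)\|_1\le\sqrt{2\,\kl(F,G)}.
\end{equation}

\subsection{Weak-to-Strong Generalization}

Fix the ground truth $F^\star$, the weak model $F_w$, a strong representation $h_s$ and a class $\cF_s$ of heads. The student is chosen from $V_s=\{f\circ h_s:f\in\cF_s\}$. Since $f\mapsto f\circ h_s$ is linear, $V_s$ is convex whenever $\cF_s$ is. Let $\cP_n$ be the empirical distribution of i.i.d.\ points $x_1,\dots,x_n\sim\cP$. Reverse KL training on the population and on the sample produces, respectively,
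\[
F_{sw}\in\operatorname*{argmin}_{G\in V_s}\kl(G,F_w),
\qquad
\Fh\in\operatorname*{argmin}_{G\in V_s}\kl_{\cP_n}(G,F_w).
\]
Each result assumes the existence only of the minimizer that it mentions.

Let $F_s\in V_s$ be the strong ceiling model, that is, the best approximation to $F^\star$ in $V_s$, and put $\eps=\kl(F^\star,F_s)$. Our proofs allow $F_s$ to be any fixed member of $V_s$.

The finite-sample theorem of \citet{yao} rests on two conventions, which we keep.

\paragraph{Bounded outputs.}
There is a constant $\gamma>0$ such that all entries of $F_w(x)$ and $G(x)$, for $G\in V_s$ and $x\in\cX$, are at least $\gamma$. They use this bound in their proof and absorb $\gamma$ into the $\mathcal O$-notation. Appendix~\ref{app:compare} shows that it cannot simply be dropped.

\paragraph{Complexity.}
With independent uniform signs $\sigma_j$, define the Rademacher complexity
\[
\cR_n=\sum_{i=1}^k\bE\sup_{G\in V_s}\frac1n\sum_{j=1}^n\sigma_j[G(x_j)]_i,
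\]
and let $\cC_{\cF_s}$ be a constant with $\cR_n\le\sqrt{\cC_{\cF_s}/n}$. \citet{yao} inherit this constant from the Rademacher argument of \citet[Lemma~4]{yaocap}; we have written it out for $k$ outputs. As usual, suprema over $V_s$ are assumed measurable.

\section{Theoretical Analysis: Projecting on the Sample}

Section~\ref{sec:ideal} states the ideal guarantee for an arbitrary training distribution. Section~\ref{sec:general} obtains the general guarantee by taking that distribution to be $\cP_n$.

\subsection{The Realizable Guarantee}\label{sec:ideal}

\begin{theorem}[Proved in Appendix~\ref{app:ideal}]\label{thm:ideal}
Let $\cF_s$ be convex, let $\cQ$ be any distribution on $\cX$, and let $G$ minimize $\kl_\cQ(\cdot,F_w)$ over $V_s$. Then every $F\in V_s$ satisfies
\[
\kl_\cQ(F,G)+\kl_\cQ(G,F_w)\le\kl_\cQ(F,F_w).
\]
In particular, if $F^\star\in V_s$, then $\kl(F^\star,F_{sw})+\kl(F_{sw},F_w)\le\kl(F^\star,F_w)$.
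\end{theorem}

\begin{remark}
The first inequality is Csisz\'ar's, and the second is Theorem~2 of \citet{yao}. Neither requires the bound $\gamma$.
\end{remark}

\subsection{The Non-Realizable, Finite-Sample Guarantee}\label{sec:general}

\begin{theorem}[Proved in Appendix~\ref{app:general}]\label{thm:general}
Let $\cF_s$ be convex, assume bounded outputs, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every empirical minimizer $\Fh$ satisfies
\begin{align*}
\kl(F^\star,\Fh)\le{}&\kl(F^\star,F_w)-\kl(\Fh,F_w)\\
&+\log(1/\gamma)\sqrt{2\eps}
+\frac4\gamma\sqrt{\frac{\cC_{\cF_s}}n}
+2\log(1/\gamma)\sqrt{\frac{2\log(1/\delta)}n}.
\end{align*}
\end{theorem}

\begin{remark}
This is Theorem~3 of \citet{yao}, with explicit constants that are valid for all $n$ and $\eps$.
\end{remark}

The proof starts from one identity. Under bounded outputs all divergences below are finite, and $\kl_\cQ(F,G)-\kl_\cQ(F,F_w)=-\langle F,\log(G/F_w)\rangle_\cQ$ for $G\in V_s$. Hence
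\begin{equation}\label{eq:delta}
\Delta_\cQ(F,G)\triangleq\kl_\cQ(F,G)+\kl_\cQ(G,F_w)-\kl_\cQ(F,F_w)
=\Big\langle G-F,\log\frac G{F_w}\Big\rangle_\cQ.
\end{equation}
Theorem~\ref{thm:general} asks for an upper bound on $\Delta_\cP(F^\star,\Fh)$, while Theorem~\ref{thm:ideal} gives $\Delta_{\cP_n}(F_s,\Fh)\le0$. \emph{The student is the same in both expressions.} Only $F$ and $\cQ$ change, and $\Delta_\cQ(F,G)$ is affine in each of them.

The same reasoning applies to regression.

\begin{corollary}[Proved in Appendix~\ref{app:square}]\label{cor:square}
Let $\cF_s$ be convex, and let $F^\star$, $F_w$ and the members of $V_s$ take values in $[-M,M]$. Define $\Fh$, $F_s$ and $\eps$ using the loss $L(F,G)=\bE(F(x)-G(x))^2$, and define $\cR_n$ with $k=1$. With probability at least $1-\delta$,
\[
L(F^\star,\Fh)\le L(F^\star,F_w)-L(\Fh,F_w)
+4M\sqrt\eps+16M\sqrt{\frac{\cC_{\cF_s}}n}+8M^2\sqrt{\frac{2\log(1/\delta)}n}.
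\]
\end{corollary}

Theorem~2 of \citet{charikar} has fourth roots in place of the last two square roots.

\section{Conclusion}

The reverse KL guarantee in W2SG is the optimality condition of the training problem, evaluated on the population. Read in this way, it follows from one identity and two standard estimates, with no need to know how close the student is to the population minimizer.

\section*{Limitations}

Our simplification concerns the general theorem. For its ideal case alone, the classical proofs already take a few lines, and we do not claim to improve on them. We also retain the hypothesis that the class is convex as a set of probability-valued functions. As \citet{mulgund} point out, this holds for the convex hull of softmax heads, but generally fails for a single linear layer followed by a softmax.

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{bartlett}
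P.~L. Bartlett and S.~Mendelson. 2002.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482.

\bibitem[Burns et~al.(2023)]{burns}
C.~Burns, P.~Izmailov, J.~H. Kirchner, et~al. 2023.
Weak-to-strong generalization: Eliciting strong capabilities with weak supervision.
arXiv:2312.09390.

\bibitem[Charikar et~al.(2024)]{charikar}
M.~Charikar, C.~Pabbaraju, and K.~Shiragur. 2024.
Quantifying the gain in weak-to-strong generalization.
In \emph{NeurIPS}. arXiv:2405.15116.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. 2006.
\emph{Elements of Information Theory}, second edition. Wiley.

\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar. 1975.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158.

\bibitem[Foster et~al.(2018)]{foster}
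D.~J. Foster, A.~Sekhari, and K.~Sridharan. 2018.
Uniform convergence of gradients for non-convex learning and optimization.
In \emph{NeurIPS}. arXiv:1810.11059.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. 1989.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188.

\bibitem[Mulgund and Pabbaraju(2025)]{mulgund}
A.~Mulgund and C.~Pabbaraju. 2025.
Relating misfit to gain in weak-to-strong generalization beyond the squared loss.
arXiv:2501.19105.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev}
S.~Shalev-Shwartz and S.~Ben-David. 2014.
\emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press.

\bibitem[Stankewitz et~al.(2021)]{stankewitz}
B.~Stankewitz, N.~M\"ucke, and L.~Rosasco. 2021.
From inexact optimization to learning via gradient concentration.
arXiv:2106.05397.

\bibitem[Tops{\o}e(1979)]{topsoe}
F.~Tops{\o}e. 1979.
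Information-theoretical optimization techniques.
\emph{Kybernetika}, 15(1):8--27.

\bibitem[Xu et~al.(2026)]{xu}
G.~Xu, W.~Yao, Z.~Wang, and Y.~Liu. 2026.
Weak-to-strong generalization via Bregman bias--variance decomposition.
In \emph{ICML}. arXiv:2505.24313.

\bibitem[Yao et~al.(2025a)]{yao}
W.~Yao, W.~Yang, Z.~Wang, Y.~Lin, and Y.~Liu. 2025a.
Revisiting weak-to-strong generalization in theory and practice: Reverse KL vs.\ forward KL.
arXiv:2502.11107.

\bibitem[Yao et~al.(2025b)]{yaocap}
W.~Yao, W.~Yang, G.~Xu, Z.~Wang, Y.~Lin, and Y.~Liu. 2025b.
The capabilities and limitations of weak-to-strong generalization: Generalization and calibration.
arXiv:2502.01458.

\end{thebibliography}

\appendix

\section{Discussion of the Earlier Proof}\label{app:compare}

The proofs in Appendix~\ref{app:proofs} do not depend on this section.

\paragraph{What is removed.}
To prove their Theorem~3, \citet{yao} apply the projection inequality twice at $F_{sw}$ and bound the excess risk $\kl(\Fh,F_w)-\kl(F_{sw},F_w)$ by uniform convergence. They connect nine divergences through three expansions with cross terms $t_1,t_2,t_3$. The first two terms are bounded by Pinsker's inequality, and the third is treated by a further expansion. Our proof uses the identity~\eqref{eq:delta} and one application each of the projection inequality, Pinsker's inequality and uniform convergence. It needs no excess risk bound, no comparison of $\Fh$ with $F_{sw}$, and not even the existence of $F_{sw}$.

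\paragraph{Why excess risk is not enough.}
Take a single input, $k=2$, and
\[
V_s=\{(q,1-q):\tfrac14\le q\le\tfrac34\},\qquad
F_w=F_{sw}=(\tfrac12,\tfrac12),\qquad
F^\star=F_s=(\tfrac34,\tfrac14).
\]
For $0<a\le\frac14$, the model $G=(\frac12-a,\frac12+a)$ has excess risk $\kl(G,F_w)\le4a^2$, by $\log u\le u-1$. However,
\[
\Delta_\cP(F^\star,G)=\Big(\frac14+a\Big)\log\frac{1+2a}{1-2a}\ge a.
\]
So an excess risk bound of order $n^{-1/2}$, used alone, cannot give a remainder of smaller order than $n^{-1/4}$.

The example also locates a gap in the original treatment of $t_3$. There, a bound on $|\langle\vec1,\log(F_{sw}/\Fh)\rangle|$ is taken to imply a bound of the same order on $|\langle\Fh-F^\star,\log(F_{sw}/\Fh)\rangle|$, on the ground that $\Fh-F^\star$ is bounded. This does not follow, because the logarithm changes sign. With $G$ in place of $\Fh$, the first quantity is $-\log(1-4a^2)=\mathcal O(a^2)$ and the second is at least $a$. Theorem~\ref{thm:general} shows that their stated result is nevertheless true. We know of no earlier complete proof at that rate.

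\paragraph{Why outputs are bounded.}
Let $\cX=\{1,2,\dots\}$, $\cP(x)=2^{-x}$, $k=2$ and $F^\star=F_w=(\frac12,\frac12)$, and let $V_s$ contain all models. Then $\eps=0$ and
\[
\cR_n\le\frac2n\sum_x\bE\Big|\sum_{j:\,x_j=x}\sigma_j\Big|\le\frac2n\sum_x\sqrt{n2^{-x}}\le\frac5{\sqrt n}.
\]
Every sample misses some input, and an empirical minimizer is unconstrained there. Thus $\kl(F^\star,\Fh)$ can be arbitrarily large if outputs are only required to be positive.

\section{Main Proof}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

\begin{proof}
We may assume $\kl_\cQ(F,F_w)<\infty$. By minimality, $m=\kl_\cQ(G,F_w)$ is finite too. For $t\in(0,1)$, let $G_t=(1-t)G+tF\in V_s$. Since $G_t\ge(1-t)G$ and $G_t\ge tF$ entrywise, $\kl_\cQ(G,G_t)$ and $\kl_\cQ(F,G_t)$ are finite. Minimality and linearity of the inner product give
\[
m\le\Big\langle G_t,\log\frac{G_t}{F_w}\Big\rangle_\cQ
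=(1-t)\big[m-\kl_\cQ(G,G_t)\big]+t\big[\kl_\cQ(F,F_w)-\kl_\cQ(F,G_t)\big].
\]
The first bracket is at most $m$, so the second is at least $m$. That is, $\kl_\cQ(F,G_t)+m\le\kl_\cQ(F,F_w)$. As $t\downarrow0$, the nonnegative integrand of $\kl_\cQ(F,G_t)$ converges pointwise to that of $\kl_\cQ(F,G)$, and Fatou's lemma gives the claim. For the last assertion, take $\cQ=\cP$ and $F=F^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\paragraph{Proof sketch.}
In $\Delta_\cP(F^\star,\Fh)$ we replace $F^\star$ by $F_s$, and then $\cP$ by $\cP_n$. The second replacement uses a textbook deviation bound, which is stated and proved afterwards as Lemma~\ref{lem:uniform}.

\begin{proof}
For $G\in V_s$, let
\[
\psi_G(x)=\big(G(x)-F_s(x)\big)^T\log\frac{G(x)}{F_w(x)}.
\]
By \eqref{eq:delta},
\begin{equation}\label{eq:split}
\Delta_\cP(F^\star,\Fh)=\Big\langle F_s-F^\star,\log\frac{\Fh}{F_w}\Big\rangle_\cP+\bE_\cP\,\psi_{\Fh}.
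\end{equation}
Each entry of $\log(G/F_w)$ has absolute value at most $\log(1/\gamma)$. By \eqref{eq:pinsker}, the first term of \eqref{eq:split} is therefore at most $\log(1/\gamma)\sqrt{2\eps}$.

For the same reason, $|\psi_G|\le2\log(1/\gamma)$. The $i$-th summand of $\psi_G(x)$ is $(u-s)\log(u/w)$, where $u=[G(x)]_i$, $s=[F_s(x)]_i$ and $w=[F_w(x)]_i$ lie in $[\gamma,1]$. Its derivative in $u$ satisfies $|\log(u/w)+1-s/u|\le2/\gamma$. So by Lemma~\ref{lem:uniform}, with probability at least $1-\delta$, all $G\in V_s$ satisfy
\[
\bE_\cP\,\psi_G\le\bE_{\cP_n}\psi_G+\frac4\gamma\sqrt{\frac{\cC_{\cF_s}}n}+2\log(1/\gamma)\sqrt{\frac{2\log(1/\delta)}n}.
\]
Take $G=\Fh$. Then $\bE_{\cP_n}\psi_G=\Delta_{\cP_n}(F_s,\Fh)\le0$, by Theorem~\ref{thm:ideal} with $\cQ=\cP_n$ and $F=F_s$. Substituting both bounds into \eqref{eq:split} proves the theorem.
\end{proof}

For completeness we give the standard deviation bound with its usual proof \citep[cf.][Chapter~26]{shalev}.

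\begin{lemma}[Uniform deviation]\label{lem:uniform}
Let the members of $V_s$ map $\cX$ into $I^k$, where $I$ is a bounded interval. Let $\psi_G(x)=\sum_{i=1}^k\varphi_i(x,[G(x)]_i)$, where each $\varphi_i(x,\cdot)$ is $\Lambda$-Lipschitz on $I$, each $\varphi_i$ is bounded, and $|\psi_G|\le B$ for all $G\in V_s$. With probability at least $1-\delta$,
\[
\Phi\triangleq\sup_{G\in V_s}\big(\bE_\cP\,\psi_G-\bE_{\cP_n}\psi_G\big)\le2\Lambda\cR_n+B\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{lemma}

\begin{proof}
McDiarmid's inequality states that a function of $n$ independent variables, which changes by at most $c$ when any one variable changes, exceeds its mean by more than $r$ with probability at most $e^{-2r^2/(nc^2)}$. It applies to $\Phi$ with $c=2B/n$, so it suffices to show $\bE\Phi\le2\Lambda\cR_n$.

Let $x'_1,\dots,x'_n$ be an independent copy of the sample. Jensen's inequality and the symmetry between $x_j$ and $x'_j$ give the first inequality below, and splitting the supremum gives the second:
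\[
\bE\Phi\le\bE\sup_G\frac1n\sum_j\sigma_j\big(\psi_G(x'_j)-\psi_G(x_j)\big)
\le2\sum_i\bE\sup_G\frac1n\sum_j\sigma_j\varphi_i(x_j,[G(x_j)]_i).
\]
For bounded families $A_G\in\mathbb R$ and $u_G\in I$, a $\Lambda$-Lipschitz function $\varphi$ and a single sign $\sigma$,
\begin{align*}
\bE_\sigma\sup_G\big[A_G+\sigma\varphi(u_G)\big]
&=\tfrac12\sup_{G,G'}\big[A_G+A_{G'}+\varphi(u_G)-\varphi(u_{G'})\big]\\
&\le\tfrac12\sup_{G,G'}\big[A_G+A_{G'}+\Lambda|u_G-u_{G'}|\big]
=\bE_\sigma\sup_G\big[A_G+\sigma\Lambda u_G\big].
\end{align*}
The last step drops the absolute value by symmetry in $G$ and $G'$. For each $i$, apply this to $\sigma_1,\dots,\sigma_n$ in turn, conditioning on the sample and the other signs. This replaces every $\varphi_i(x_j,[G(x_j)]_i)$ by $\Lambda[G(x_j)]_i$ and yields $\bE\Phi\le2\Lambda\cR_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:square}}\label{app:square}

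\begin{proof}
Now let $\psi_G=2(G-F_s)(G-F_w)$. Expanding the squares gives
\[
L(F^\star,G)+L(G,F_w)-L(F^\star,F_w)=2\,\bE_\cP\big[(F_s-F^\star)(G-F_w)\big]+\bE_\cP\,\psi_G.
\]
The first term is at most $4M\sqrt\eps$ by Cauchy--Schwarz. For $G=\Fh$, the empirical loss of $G+t(F_s-G)$ is a polynomial in $t$ that is minimized over $[0,1]$ at $t=0$. Its derivative there is $-\bE_{\cP_n}\psi_G$, so $\bE_{\cP_n}\psi_G\le0$. Lemma~\ref{lem:uniform} with $\Lambda=8M$ and $B=8M^2$ then bounds the second term as claimed.
\end{proof}

\end{document}
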